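# Stagnation of a structured L-BFGS method with diagonal scaling on well-conditioned random quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured L-BFGS method ROSE of Mannel and Aggrawal builds its seed matrix from componentwise secant quotients. On well-conditioned quadratics, each iteration is guaranteed to reduce the optimality gap by a factor $1-c\varepsilon$, where $\varepsilon$ is the lower safeguard of the seed plus the Tikhonov parameter. We show that this guarantee is sharp up to logarithms for the variant preferred by its authors, which uses absolute quotients capped at a Barzilai–Borwein value.

We consider Hessians $I+\delta V$, where $V$ is a specific random matrix of bounded norm and the dimension $n\ge\varepsilon^{-6}$ is polynomial in $1/\varepsilon$. The method starts at the origin with the identity as its diagonal and has any fixed memory size. For fixed $\delta\le 1/10$ and any right-hand side with entries of comparable size, with high probability the reduction factor is at least $1-\varepsilon\log^{21}n$ in each of the $\varepsilon^{-1/4+o(1)}$ iterations after the first. For $\delta$ slightly above $\sqrt\varepsilon$ and right-hand sides adapted to $\delta$, this lasts for $\varepsilon^{-1+o(1)}$ iterations, and this exponent is optimal. Without regularization, the worst-case number of iterations over all dimensions is therefore a power of the inverse tolerance, even for condition numbers tending to one. With a scalar seed it is logarithmic.

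**Mathematics Subject Classification** 60B20 · 65K05 · 90C06 · 90C53 · 90C60

## 1 Introduction

### 1.1 Topic

This paper concerns the rate of convergence of Algorithm ROSE [9] for problems

$$\min_{x\in\mathbb R^n}\ \mathcal J(x)=\mathcal D(x)+\mathcal S(x)$$

with a data-fitting term $\mathcal D$ and a regularizer $\mathcal S$. ROSE applies the L-BFGS updates to the seed matrix $B_k^{(0)}=D_k+S_k$. Here $S_k$ approximates $\nabla^2\mathcal S$, and the diagonal matrix $D_k$ is fitted to the latest secant equation for $\mathcal D$. The predecessor TULIP [10] uses a multiple of the identity in place of $D_k$.

The convergence theorems for the two methods have the same form, but their constants depend on a lower bound for the seed matrix. On a convex quadratic, the scalar of TULIP lies between the extreme eigenvalues of $\nabla^2\mathcal D$. The entries of $D_k$ in ROSE are only known to exceed the safeguard

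$$\omega_k^l=\min\{c_0,\ c_1\|\nabla\mathcal J(x_k)\|^{c_2}\},$$

which is small and tends to zero. If $S_k=\varrho I$, the guaranteed relative decrease of the optimality gap per iteration is thus of order $\omega^l_k+\varrho$, even if the Hessian is almost the identity.

This guarantee looks very pessimistic. The absolute value of a secant quotient comes close to the safeguard only if a component of the gradient difference nearly vanishes. For the guarantee to be attained, this has to happen in every iteration, along steps that the method chooses itself. Indeed, [9, Remark 3.15] expects ROSE to need fewer iterations than TULIP when $\nabla^2\mathcal D$ is nearly diagonal.

We show that the guarantee is nevertheless attained, with high probability, on a family of random quadratics in high dimension.

### 1.2 Related work

Linear convergence of L-BFGS on strongly convex functions goes back to Liu and Nocedal [7]. Gradient-dependent safeguards derive from the cautious updates of Li and Fukushima [5]. For scalar seeds, Mannel [8] designs safeguards of this kind that become inactive near a strongly convex minimizer. Our results show that for a diagonal seed the safeguard can determine the rate.

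Diagonal scalings are reviewed in [9, Section 1.2]. Park, Dhar, Boyd and Shah [12] confine the diagonal to the interval between the two Barzilai–Borwein values, which excludes the effect studied here.

The closest work is that of Li and Yuan [6]. They point out that off-diagonal terms make a secant quotient unreliable in coordinates with a small displacement. They determine the minimax error of a diagonal estimate from one secant pair, and they prove convergence rates for updates that use reliable quotients. We study the complementary question of how long unreliable quotients persist along a run and how many iterations they cost. We are not aware of an earlier published lower bound for the iteration count of ROSE. The lower bound for BFGS in [4] also uses quadratics of growing dimension, but it addresses smooth convex functions without a bound on the condition number.

Our main probabilistic tool is the conditioning of a Gaussian matrix on adaptively chosen matrix-vector products. We take it from Bolthausen [2] and Bayati and Montanari [1]. Simchowitz, El Alaoui and Recht [14] and Simchowitz [13] use Gaussian matrices to prove oracle lower bounds, where the difficulty comes from a small spectral gap or a large condition number. The problems below are easy even for steepest descent.

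### 1.3 Main contributions

All lower bounds concern the variant of ROSE in Section 2.1, with any fixed memory size and with the Armijo or the Wolfe–Powell line search. They are asymptotic as $\varepsilon\approx\omega_k^l+\varrho$ tends to zero, in a dimension that is polynomial in $1/\varepsilon$ and at least $\varepsilon^{-6}$. We show that

- the guaranteed reduction factor $1-c\varepsilon$ is attained up to logarithms for $\varepsilon^{-1/4+o(1)}$ consecutive iterations. This holds for a random Hessian whose law does not depend on $\varepsilon$ and for any right-hand side with entries of comparable size (Corollary 3.5);
- the worst-case number of iterations needed to halve the optimality gap on well-conditioned quadratics with Tikhonov parameter $\varrho$ is $\varrho^{-1+o(1)}$ (Corollary 3.6);
- for $\varrho=0$, reaching $\|\nabla\mathcal J(x_k)\|\le\mathrm{tol}$ can take $\mathrm{tol}^{-c_2+o(1)}$ iterations. This exponent is optimal if the initial gradient is polynomially bounded in $1/\mathrm{tol}$ (Corollary 3.6).

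In the last two results the condition numbers of the examples tend to one. All three lower bounds follow from Theorem 3.4.

### 1.4 Organization and notation

Section 2 describes the method and the random problems. Section 3 states the results, and Section 4 proves the main theorem. Section 5 concludes.

We write $g_k=\nabla\mathcal J(x_k)$ and $\mathcal J^*=\min\mathcal J$. The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$. The components of $v\in\mathbb R^n$ are $v(j)$. Products, quotients, minima, the modulus $|v|$ and inequalities of vectors are understood componentwise, and scalars are identified with constant vectors. In Section 4 we use the averaged quantities

$$\langle v,w\rangle=\tfrac1n v^Tw,\qquad |v|_1=\langle |v|,1\rangle,\qquad |v|_2=\langle v,v\rangle^{1/2},$$

together with $|v|_\infty=\max_j|v(j)|$.

## 2 The method and the problems under consideration

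### 2.1 Algorithm ROSE on quadratics

Let $Q$ be symmetric, $f\in\mathbb R^n$ and $\varrho\in[0,\frac12]$. We consider

$$\mathcal D(x)=\tfrac12x^TQx-f^Tx,\qquad \mathcal S(x)=\tfrac\varrho2\|x\|^2,\qquad A:=\nabla^2\mathcal J=Q+\varrho I .$$

We call the problem *well conditioned* if $\frac12I\preceq Q\preceq A\preceq 2I$.

We study the variant that is called ROSE-Dg with bounds $[\omega^l,|\tau^z|]$ in [9, Section 4.1], where it is selected for the final comparison with TULIP. With $S_k=\varrho I$ it reads as follows.

> **Algorithm ROSE.** Input: $\ell\in\mathbb N_0$, $c_0\in(0,\frac12]$, $c_1,c_2>0$. Let $x_0=0$ and $D_0=I$. For $k=0,1,2,\dots$:
>
> 1. Compute $d_k=-B_k^{-1}g_k$, where $B_k$ arises from $B_k^{(0)}=D_k+\varrho I$ by the BFGS updates with the last $\min\{k,\ell\}$ pairs $(s_i,y_i)$.
> 2. Compute $\alpha_k>0$ by a line search. Let $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=As_k$ and $z_k=y_k-\varrho s_k=Qs_k$.
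> 3. Let $\omega_{k+1}^l=\min\{c_0,c_1\|g_{k+1}\|^{c_2}\}$ and $\tau^z_{k+1}=\|z_k\|^2/z_k^Ts_k$.
> 4. Let $D_{k+1}=\operatorname{diag}(\gamma_{k+1})$ with $\gamma_{k+1}=\min\bigl\{\tau^z_{k+1},\ \max\{\omega^l_{k+1},\ |z_k/s_k|\}\bigr\}$.

If $s_k(j)=0$, we read the quotient as $\infty$, which is one of the choices permitted in [9]. The method in [9] has two further parameters, $c_s$ and $C_0$. On well-conditioned problems they have no effect if $c_s<\frac12$ and $C_0\ge2$, which includes the values used there. On such problems we also have $\tau^z_{k+1}\in[\frac12,2]$.

### 2.2 The line search

We admit the line searches of [9], with parameters $\sigma\in(0,\frac12)$, $\beta\in(0,1)$ and $\eta\in(\sigma,1)$. Backtracking takes the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ with

$$\mathcal J(x_k+\alpha_kd_k)\le\mathcal J(x_k)+\sigma\alpha_k\,g_k^Td_k. \tag{1}$$

A Wolfe–Powell search returns a step that satisfies (1) and $g_{k+1}^Td_k\ge\eta\, g_k^Td_k$, or the strong form of this condition. It returns $\alpha_k=1$ if this step is acceptable. We assume that $\alpha_k$ is a measurable function of the previous iterations and of $\mathcal J$ and $\nabla\mathcal J$ on the current search line.

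### 2.3 A family of random quadratics

Let $G$ be an $n\times n$ matrix with independent standard normal entries, and let $W=(G+G^T)/\sqrt{2n}$. Let $e\in\{-1,1\}^n$ be uniformly distributed and independent of $W$. For a coupling strength $\delta>0$ we set

$$Q=I+\delta V,\qquad V=\operatorname{diag}(e)+\Phi W\Phi,\qquad \Phi=\operatorname{diag}(\varphi),\qquad \varphi(j)=\min\{1,\ n^{1-2j/n}\}. \tag{2}$$

Thus the first half of the variables is uniformly coupled, and the coupling decays exponentially along the second half. It is known that $\mathbb P(\|W\|>3)\le2\exp(-n/4)$ [3, Theorem II.11]. Outside this event the spectrum of $Q$ lies in $[1-4\delta,1+4\delta]$.

## 3 Results on the rate of convergence

### 3.1 The guaranteed rate

The following lemma is essentially [9, Theorem 3.9] for quadratics, with the dependence on the seed matrix made explicit.

**Lemma 3.1.** *Let the problem be well conditioned. Consider an L-BFGS iteration whose seed matrix satisfies $\varepsilon_kI\preceq B_k^{(0)}\preceq2I$ with $\varepsilon_k\in(0,1]$. Then*

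$$\mathcal J(x_{k+1})-\mathcal J^*\le(1-c\,\varepsilon_k)\bigl(\mathcal J(x_k)-\mathcal J^*\bigr),$$

*where $c>0$ depends only on the line search parameters.*

*Proof.* The spectrum of $X=A^{1/2}(B_k^{(0)})^{-1}A^{1/2}$ lies in $[\frac14,2/\varepsilon_k]$. A BFGS update with the pair $(s,As)$ replaces $X$ by $\Pi X\Pi+I-\Pi$, where $\Pi$ is the orthogonal projector onto $(A^{1/2}s)^\perp$. Hence the spectrum of $X_k=A^{1/2}B_k^{-1}A^{1/2}$ lies in the same interval.

Let $p=A^{-1/2}g_k$, so that $\mathcal J(x_k)-\mathcal J^*=\|p\|^2/2$. The exact step size is $\alpha^*=p^TX_kp/p^TX_k^2p\ge\varepsilon_k/2$. Backtracking gives $\alpha_k\ge\min\{1,2\beta(1-\sigma)\alpha^*\}$, and the Wolfe–Powell conditions give $\alpha_k\ge(1-\eta)\alpha^*$. By (1), the objective decreases by at least $\sigma\alpha_k\|p\|^2/4$. ∎

For ROSE the lemma applies with $\varepsilon_k=\omega_k^l+\varrho$. For TULIP it applies with $\varepsilon_k=\frac12$, because its scalar is at least $\tau^s_{k}=z_{k-1}^Ts_{k-1}/\|s_{k-1}\|^2\ge\frac12$. The same holds for the variant of ROSE that uses $\tau_k^s$ as its lower bound.

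### 3.2 The guaranteed rate is attained

The lower bound holds under the following assumption.

**Assumption 3.2.** The numbers $\kappa>0$, $M\ge1$, $\ell$, $c_1$, $c_2$ and the line search parameters are fixed. The data $\delta$, $\varrho$, $c_0$ and $f$ are deterministic and may depend on $n$. Moreover:

1. $Q$ is given by (2).
2. There is $F>0$ such that $|f(j)|\in[\delta F/M,\ \delta FM]$ for $j\le n/4$ and $|f(j)|\in[F/M,\ FM]$ for $j>n/4$.
3. The number $\varepsilon:=\varrho+\min\{c_0,\ c_1(\delta\|f\|)^{c_2}\}$ satisfies
$$\varepsilon\ge n^{-1/6}\qquad\text{and}\qquad n^\kappa\sqrt\varepsilon\le\delta\le\tfrac1{10}.$$

From now on, $c$ and $C$ denote positive constants that depend only on the fixed numbers and may change from line to line. An event holds *with overwhelming probability* if, for every $p$, its probability is at least $1-n^{-p}$ for all $n\ge n_0$. Here $n_0$ depends only on $p$ and the fixed numbers.

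**Remark 3.3.** If $\delta$ is fixed, part 2 only says that the entries of $f$ have comparable moduli. The first iteration will reduce the gradient norm from $\|f\|$ to about $\delta\|f\|$. Hence $\varepsilon$ is, up to a constant factor, the lower bound $\omega^l_1+\varrho$ for the next seed matrix.

**Theorem 3.4.** *Let Assumption 3.2 hold and let*

$$K:=\bigl\lfloor n^{-\kappa}\,\delta^{-3/2}\,\varepsilon^{-1/4}\bigr\rfloor .$$

*With overwhelming probability, $\|Q-I\|\le4\delta$ and the iterates of Algorithm ROSE satisfy, for all $1\le k\le K$,*

1. $c\,\delta\|f\|\le\|g_k\|\le C\,\delta\|f\|$;
2. $\mathcal J(x_{k+1})-\mathcal J^*\ge\bigl(1-\varepsilon\log^{21}n\bigr)\bigl(\mathcal J(x_k)-\mathcal J^*\bigr)$.

The proof is given in Section 4. We have not optimized the power of the logarithm. Since $K\varepsilon\le n^{-5\kappa/2}$, these $K$ iterations together remove only a vanishing fraction of the gap $\mathcal J(x_1)-\mathcal J^*$.

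We first apply the theorem with a fixed coupling strength.

**Corollary 3.5.** *Fix $\delta\in(0,\frac1{10}]$, $a\in(0,\frac16]$ and $\vartheta\in(0,\frac14)$. Let $Q$ be given by (2), and let $\max_j|f(j)|/\min_j|f(j)|$ be bounded. Suppose that the number $\varepsilon$ of Assumption 3.2 equals $n^{-a}$. Then, with overwhelming probability,*

$$1-\varepsilon\log^{21}n\ \le\ \frac{\mathcal J(x_{k+1})-\mathcal J^*}{\mathcal J(x_k)-\mathcal J^*}\ \le\ 1-c\,\varepsilon\qquad\text{for all }1\le k\le\varepsilon^{-1/4+\vartheta}.$$

*Proof.* Assumption 3.2 holds for large $n$ with $\kappa=a\vartheta$ and a suitable $M$. The lower bound is Theorem 3.4, part 2. Part 1 gives $\omega_k^l+\varrho\ge c\varepsilon$, so the upper bound follows from Lemma 3.1. ∎

### 3.3 Worst-case iteration numbers

The number $K$ grows as the Hessian approaches the identity. For $\delta$ near $\sqrt\varepsilon$ it matches the upper bound.

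**Corollary 3.6.** *Fix all parameters of Algorithm ROSE and of the line search, and let $\vartheta\in(0,1)$.*

1. *Let $\varrho>0$ be sufficiently small. On every well-conditioned problem, any $C/\varrho$ consecutive iterations halve the optimality gap. There is a well-conditioned problem, of dimension polynomial in $1/\varrho$ and condition number at most $1+\varrho^{1/3}$, on which*
$$\mathcal J(x_k)-\mathcal J^*>\tfrac12\bigl(\mathcal J(x_1)-\mathcal J^*\bigr)\qquad\text{for all }k\le\varrho^{-(1-\vartheta)}.$$
2. *Let $\varrho=0$ and let $\mathrm{tol}>0$ be sufficiently small. On every well-conditioned problem with $\|g_0\|>\mathrm{tol}$, the method reaches $\|g_k\|\le\mathrm{tol}$ within $C\,\mathrm{tol}^{-c_2}\log(2\|g_0\|/\mathrm{tol})$ iterations. There is a well-conditioned problem, of dimension polynomial in $1/\mathrm{tol}$, with condition number at most $1+\mathrm{tol}^{c_2/3}$ and $\|g_0\|\le\mathrm{tol}^{1-c_2/2}$, on which*
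$$\|g_k\|>\mathrm{tol}\qquad\text{for all }k\le\mathrm{tol}^{-c_2(1-\vartheta)}.$$

*Proof.* The upper bounds follow from Lemma 3.1 with $\varepsilon_k=\varrho$, respectively $\varepsilon_k=c_1\mathrm{tol}^{c_2}$, and from $\|g_k\|^2/4\le\mathcal J(x_k)-\mathcal J^*\le\|g_k\|^2$.

For the examples, let $\varepsilon$ be small and put $n=\lceil\varepsilon^{-6}\rceil$, $\kappa=\vartheta/100$, $\delta=n^\kappa\sqrt\varepsilon$ and $M=1$. Then

$$K=\lfloor n^{-5\kappa/2}/\varepsilon\rfloor\ge\varepsilon^{-1+\vartheta/2},$$

and the condition number is $1+O(\delta)=1+o(\varepsilon^{1/3})$. It remains to choose $\varepsilon$ and $\|f\|$ consistently with Assumption 3.2.

For part 1, take $\varepsilon=2\varrho$ and scale $f$ so that $c_1(\delta\|f\|)^{c_2}=\varrho$.

For part 2, let $c$ be the constant in Theorem 3.4, part 1. Take $\varepsilon=c_1(2\,\mathrm{tol}/c)^{c_2}$ and scale $f$ so that $\delta\|f\|=2\,\mathrm{tol}/c$. Then $\|g_0\|=\|f\|=o(\mathrm{tol}^{1-c_2/2})$.

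In both cases, any realization of $Q$ in the event of Theorem 3.4 has the stated properties. ∎

**Remark 3.7.** In part 1 the sequences $(\|B_k\|)$ and $(\|B_k^{-1}\|)$ are bounded, so the examples are covered by the linear convergence theorems of [9]. The corollary shows that the rate in those theorems cannot be bounded in terms of the condition number of $\mathcal J$ and the algorithmic parameters alone. For TULIP, Lemma 3.1 gives an absolute bound on the same problems.

## 4 Proof of Theorem 3.4

We begin with an informal outline. The off-diagonal part of $Qd_k$ acts like independent Gaussian noise in each coordinate. Because $\varphi$ takes values on all scales, there are always many coordinates in which this noise is comparable to $d_k(j)$. In a fraction of about $\varepsilon$ of them, the secant quotient falls below $\varepsilon$, and the next direction has an entry of size $1/\varepsilon$. These entries dominate its length but contribute little to its slope, so the step makes little progress. They also make the direction almost orthogonal to all previous ones, which renews the noise.

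The main technical task is to show that errors do not accumulate in individual coordinates over $K$ iterations.

### 4.1 Parameters and normalization

We may assume that $K\ge1$ and that $n$ is large. Put

$$L=\log n,\qquad R=n^{\kappa/4},\qquad N=\delta^{-1/2}\varepsilon^{-1/4},\qquad H=\frac{R}{\varepsilon N}.$$

We use without comment that $L$ exceeds every constant and that $R$ exceeds every fixed power of $L$. We have $K\le R^{-4}N/\delta$ and $\delta\ge R^4\sqrt\varepsilon$. This gives

$$\delta N\ge R^2,\qquad \varepsilon N^2\le R^{-4},\qquad K\le R^{-6}N^2,\qquad K\varepsilon\le R^{-10}. \tag{3}$$

In particular, $N\ge R^3$ and $\varepsilon\le R^{-10}$. It also follows that

$$H\ge\frac{R^3}{\sqrt\varepsilon},\qquad \frac HN\ge R^5,\qquad K\varepsilon\delta H\le R^{-3},\qquad \frac{K\varepsilon H}{N}\le R^{-5},\qquad H\sqrt{K/n}\le R^{-2}\varepsilon^2. \tag{4}$$

The last inequality uses $\sqrt n\ge\varepsilon^{-3}$.

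We divide $f$ and all iterates, gradients and directions by $\delta|f|_2/(1+\varrho)$, and we keep the numbers $\omega_k^l$ of the original run. This changes neither the matrices $B_k$ nor the step sizes. Part 1 of the theorem now reads $c\le|g_k|_2\le C$. Whenever this holds, we have

$$c\,\varepsilon\le\omega_k^l+\varrho\le C\varepsilon. \tag{5}$$

Define

$$u_k=\frac{d_k}{|d_k|_2},\qquad N_k=|\Phi d_k|_2,\qquad v_k=\frac{\Phi d_k}{N_k}.$$

To have these vectors defined for every outcome, we set $d_k=d_0$ once the algorithm has reached a stationary point or broken down. By (2),

$$Qd_k=(1+\delta e)\,d_k+\delta N_k\,\varphi\,Wv_k. \tag{6}$$

After the normalization, $d_0=f/(1+\varrho)=u_0/\delta$. Assumption 3.2, part 2, and $\varphi(j)=1$ for $j\le n/2$ give

$$|u_0|+|v_0|\le C,\qquad c\le\delta N_0\le1,\qquad |u_0(j)|\ge c\ \ (j>\tfrac n4),\qquad c\le|d_0(j)|\le C\ \ (j\le\tfrac n4). \tag{7}$$

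### 4.2 Gaussian conditioning

Let $P_k$ be the orthogonal projector onto $\operatorname{span}\{v_0,\dots,v_k\}$, and let $P_{-1}=0$. Put

$$m_k=WP_{k-1}v_k+P_{k-1}W(I-P_{k-1})v_k,\qquad \nu_k=|(I-P_{k-1})v_k|_2 .$$

By (6) and the symmetry of $W$, the quantities $d_k$, $m_k$ and $\nu_k$ are functions of $e,Wv_0,\dots,Wv_{k-1}$. The next lemma is a form of the conditioning technique of [1, 2, 14].

**Lemma 4.1.** *On an extension of the probability space there are standard normal vectors $\xi_k\in\mathbb R^n$ with the following properties. Each $\xi_k$ is independent of the $\sigma$-algebra $\mathcal F_k$ generated by $e$ and $(Wv_i,\xi_i)_{i<k}$. Moreover,*

$$Wv_k=m_k+\nu_k\xi_k+o_k,\qquad o_k\in\operatorname{range}P_k,\qquad |o_k|_2\le|P_k\xi_k|_2 .$$

*Proof.* The law of $W$ is invariant under orthogonal conjugation. Hence, for a fixed unit vector $v$, the compression of $W$ to $v^\perp$ is independent of $Wv$. We apply this successively to the compressions. It follows that, given $\mathcal F_k$, the matrix $(I-P_{k-1})W(I-P_{k-1})$ has the same law as the corresponding compression of an independent copy of $W$.

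Therefore $Wv_k-m_k=(I-P_{k-1})W(I-P_{k-1})v_k$ is conditionally centered normal with covariance $\nu_k^2[(I-P_k)+2(P_k-P_{k-1})]$. We can thus write

$$Wv_k-m_k=\nu_k\bigl[(I-P_k)\xi_k+\sqrt2\,(P_k-P_{k-1})\xi_k\bigr],$$

where the part of $\xi_k$ not determined by this equation is drawn independently. The claim follows with $o_k=\nu_k[(\sqrt2-1)(P_k-P_{k-1})\xi_k-P_{k-1}\xi_k]$. ∎

We introduce the vectors

$$w_k=\frac{d_k}{\delta N_k\varphi},\qquad \zeta_k=(1+\delta e)w_k+m_k+\nu_k\xi_k .$$

Given $\mathcal F_k$, the components of $\zeta_k$ are independent normal variables with standard deviation $\nu_k$. By (6), the secant quotients are

$$\frac{z_k(j)}{s_k(j)}=\frac{\zeta_k(j)+o_k(j)}{w_k(j)}\qquad\text{if }s_k(j)\ne0. \tag{8}$$

Finally, let

$$Z_k=L^{16}\varepsilon\sum_{i=1}^k|d_i|,\qquad Y_k=L+Z_k,\qquad \bar h_k=1+\min\Bigl\{\frac1\varepsilon,\ \frac{L+|m_k|}{|\zeta_k|}\Bigr\}.$$

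The $\mathcal F_k$-measurable vector $Y_k$ will bound the gradient $g_{k+1}$, and $\bar h_k$ will bound the inverse of the next seed matrix.

### 4.3 Probabilistic estimates

We call $k\in\{0,\dots,K-1\}$ *regular* if

$$\nu_k\ge\tfrac12,\qquad |m_k|_2\le R^{-2},\qquad |m_k|_\infty\le L^3H/N,\qquad |Y_k|_\infty\le R,\qquad |Y_k|_2\le2L .$$

This event belongs to $\mathcal F_k$. Let $\mathcal V_k$ be the $\mathcal F_k$-measurable space spanned by $1$, $Y_k$, $m_k$, the vectors $d_i$ and $v_i$ for $i\le k$, and the vectors $Wv_i$ for $i<k$. Its dimension is at most $3K+2$.

**Lemma 4.2.** *The following statements hold with overwhelming probability.*

1. *We have $\|W\|\le3$. For all $k<K$, we have $|\xi_k|_\infty\le L/2$ and $|o_k|_2\le L\sqrt{K/n}$.*
2. *The vector $b=Vu_0$ satisfies $|b|_\infty\le L$ and $|\langle u_0,b\rangle|\le\sqrt\varepsilon$. For either sign, in every set of at least $n/(3L)$ consecutive integers in $[n/2,n]$, at least one fifth of the indices satisfy $\pm b(j)/u_0(j)\ge\frac12$.*
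3. *For every regular $k$,*
$$|Y_k\bar h_k|_2^2\le CL^3/\varepsilon\qquad\text{and}\qquad\langle|v|,Y_k\bar h_k\rangle\le CL^3|v|_2\quad\text{for all }v\in\mathcal V_k .$$
4. *If $0,\dots,k$ are regular, then $\prod_{i=0}^k(1+L^{17}\varepsilon\bar h_i)\le\sqrt R$ in every component.*

*Proof.* **Part 1.** This follows from the bound on $\|W\|$ in Section 2.3 and from normal and chi-square tail bounds. Note that $P_k$ is $\mathcal F_k$-measurable and has rank at most $K$.

**Part 2.** We have $b=e\,u_0+\delta N_0\,\varphi\,(\xi_0+o_0)$ with $o_0=(\sqrt2-1)\langle v_0,\xi_0\rangle v_0$. Hence

$$\langle u_0,b\rangle=\langle e,u_0^2\rangle+\sqrt2\,(\delta N_0)^2\langle v_0,\xi_0\rangle .$$

By (7), Hoeffding's inequality and the normal tail bound, both $|o_0|_\infty$ and $|\langle u_0,b\rangle|$ are at most $CL/\sqrt n$ with overwhelming probability. Together with part 1 this gives the first two claims.

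For a fixed sign, the events $\{e(j)=\pm1,\ \pm\xi_0(j)u_0(j)\ge0\}$ are independent and have probability $\frac14$. For $j\ge n/2$, such an event implies $\pm b(j)/u_0(j)\ge1-CL/\sqrt n$. The last claim follows from Hoeffding's inequality and a union bound over at most $n^2$ sets.

**Part 3.** Condition on $\mathcal F_k$ and let $k$ be regular. The density of $\zeta_k(j)$ is at most $1$, so

$$\mathbb P\bigl(\bar h_k(j)-1>t\mid\mathcal F_k\bigr)\le2\bigl(L+|m_k(j)|\bigr)/t .$$

Integrating up to $t=1/\varepsilon$ and using $\log(1/\varepsilon)\le L/6$, we obtain

$$\mathbb E[\bar h_k\mid\mathcal F_k]\le L\,(L+|m_k|),\qquad \mathbb E[\bar h_k^2\mid\mathcal F_k]\le C\,(L+|m_k|)/\varepsilon. \tag{9}$$

For a fixed $v$ with $|v|_2=1$, it follows that

$$\mathbb E\bigl[|Y_k\bar h_k|_2^2\mid\mathcal F_k\bigr]\le\frac C\varepsilon\bigl(L|Y_k|_2^2+R^2|m_k|_2\bigr)\le\frac{CL^3}\varepsilon,$$

$$\mathbb E\bigl[\langle|v|,Y_k\bar h_k\rangle\mid\mathcal F_k\bigr]\le L\bigl(L|Y_k|_2+R|m_k|_2\bigr)\le3L^3 .$$

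The components of $Y_k\bar h_k$ are conditionally independent and lie in $[0,2R/\varepsilon]$. By Hoeffding's inequality, the two quantities exceed their means by more than $1/\varepsilon$, respectively $1$, with probability at most

$$\exp\bigl(-n\varepsilon^2/(8R^4)\bigr)\le\exp(-\sqrt n/8).$$

The unit sphere of $\mathcal V_k$ has a $\frac12$-net with at most $5^{3K+2}$ points, and $K\le n^{1/6}$. The map $v\mapsto\langle|v|,Y_k\bar h_k\rangle$ is a seminorm, so its supremum on the sphere is at most twice its maximum on the net. A union bound over the net and over $k$ proves the claim.

**Part 4.** Fix $j$ and $p\in\mathbb N$. Let $X_i=L^{17}\varepsilon\bar h_i(j)$ if $i$ is regular, and $X_i=0$ otherwise. Then $X_i$ is $\mathcal F_{i+1}$-measurable and $0\le X_i\le2L^{17}$. By (9) and (4),

$$\mathbb E[X_i\mid\mathcal F_i]\le2L^{21}\varepsilon H/N\le2L^{21}R^{-5}/K .$$

For large $n$ this yields

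$$\mathbb E[(1+X_i)^p\mid\mathcal F_i]\le1+p\,(1+2L^{17})^{p-1}\,\mathbb E[X_i\mid\mathcal F_i]\le1+1/K .$$

Hence $\mathbb E\prod_{i<K}(1+X_i)^p\le3$. By Markov's inequality, $\prod_{i<K}(1+X_i)$ exceeds $\sqrt R$ with probability at most $3R^{-p/2}$. Since $p$ is arbitrary, a union bound over $j$ completes the proof. ∎

The next lemma produces the small secant quotients.

**Lemma 4.3.** *Fix a constant $C'$ and let $k<K$. Let the index set $\mathcal C$ and the number $\mu$ be $\mathcal F_k$-measurable. With overwhelming probability the following implication holds. If $k$ is regular, $\#\mathcal C\ge n/L^2$, $\mu\ge\varepsilon$ and*

$$\mu\le|w_k(j)|\le C',\qquad |m_k(j)|\le1\qquad\text{for all }j\in\mathcal C,$$

*then at least $c\,\varepsilon\mu\,\#\mathcal C$ indices $j\in\mathcal C$ satisfy $|\zeta_k(j)|\le\varepsilon\mu/2$.*

*Proof.* The hypotheses are $\mathcal F_k$-measurable. If they hold, the variables $\zeta_k(j)$, $j\in\mathcal C$, are conditionally independent and normal, with bounded means and standard deviation in $[\frac12,1]$. Each of them satisfies the inequality with probability at least $c\,\varepsilon\mu$. The expected number of such indices is at least $c\,\varepsilon^2n/L^2\ge\sqrt n$, so Chernoff's bound applies. ∎

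We will use Lemma 4.3 for at most two pairs $(\mathcal C,\mu)$ for each $k$. They are specified in the proof of Lemma 4.7. From now on we work on the intersection of the corresponding events with the event of Lemma 4.2. It has overwhelming probability, and the rest of the argument is deterministic.

### 4.4 The induction

On this event the problem is well conditioned. The gradient at $x_0+d_0$ is $-f+Ad_0=Vu_0=b$, and

$$|\langle b,d_0\rangle|\le\sqrt\varepsilon/\delta\le\sqrt\varepsilon\,|\langle g_0,d_0\rangle| .$$

Since $\mathcal J$ is quadratic and $\sigma<\frac12$, each of the line searches accepts $\alpha_0=1$. Hence $g_1=b$. By Lemma 4.2, part 2, and (7), we have $c\le|g_1|_2\le4$.

We prove the following statements for $k=1,\dots,K$.

- **(I1)** $|d_k|_1\le L^5$ and $|\langle g_k,d_k\rangle|\le L^5$.
- **(I2)** $L^{-5}\le\sqrt\varepsilon\,|d_k|_2\le L^2$ and $N_k\ge N/L^3$.
- **(I3)** $|P_{k-1}\Phi d_k|_2\le L^5$ and $|P_{k-1}W\Phi d_k|_2\le L^5$.
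- **(I4)** $|Y_k|_\infty\le R$.
- **(I5)** For every $t\in[2/n,1]$, at least $n/(20L)$ indices $j\ge n/2$ satisfy
$$t/2\le\varphi(j)\le t,\qquad |g_1(j)|\ge|u_0(j)|/2,\qquad |d_k(j)|\ge1/L .$$

These statements contain no unspecified constants, so the constants below do not grow with $k$.

For the rest of this subsection, fix $0\le k<K$ and assume (I1)–(I5) for the indices $1,\dots,k$. For $k=0$ nothing is assumed. From (I1), (I4) and (3) we obtain

$$|Z_k|_1\le L^{21}K\varepsilon\le R^{-9},\qquad |Z_k|_2^2\le|Z_k|_\infty|Z_k|_1\le R^{-8}. \tag{10}$$

We first control the part of $Wv_i$ that is determined by the past.

**Lemma 4.4.** *The indices $0,\dots,k$ are regular. For $0\le i\le k$ we have*

$$|o_i|_\infty\le\varepsilon^2/2,\qquad |Wv_i|\le L+|m_i|,$$

*and $N_i|Wv_i|_\infty\le H$ for $1\le i\le k$. Every $v=\sum_{i=0}^ka_iv_i$ satisfies $\sum_ia_i^2\le2|v|_2^2$.*

*Proof.* For $1\le i\le k$, (I2) and (I3) give

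$$\max\bigl\{|P_{i-1}v_i|_2,\ |P_{i-1}Wv_i|_2\bigr\}\le L^5/N_i\le L^8/N. \tag{11}$$

Let $\Gamma_i$ be the Gram matrix of $v_0,\dots,v_i$. If $\|\Gamma_{i-1}-I\|\le\frac12$, then

$$\sum_{l<i}\langle v_l,v_i\rangle^2\le\|\Gamma_{i-1}\|\,|P_{i-1}v_i|_2^2\le\tfrac32L^{16}/N^2 .$$

By induction and (3), the squared Frobenius norm of $\Gamma_i-I$ is at most $3KL^{16}/N^2\le\frac14$ for all $i\le k$. This proves the claim on the coefficients $a_i$.

By (7), (I2) and (I4),

$$\sum_{i=0}^k|v_i|\le C+\frac{L^3}{N}\cdot\frac{Z_k}{L^{16}\varepsilon}\le C+L^{-13}H .$$

Combining this with $|a_i|\le\sqrt2|v|_2$, we find

$$|v|_\infty\le L^{-12}H\,|v|_2\qquad\text{for all }v\in\operatorname{range}P_k. \tag{12}$$

In particular, $|o_i|_\infty\le H\sqrt{K/n}\le\varepsilon^2/2$ by (4). Lemma 4.1 then gives $|Wv_i|\le L+|m_i|$.

We have $m_0=0$ and $\nu_0=1$. For $i\ge1$, (11) and $\|W\|\le3$ yield

$$|P_{i-1}W(I-P_{i-1})v_i|_2\le4L^5/N_i,\qquad |m_i|_2\le7L^8/N\le R^{-2},\qquad \nu_i\ge\tfrac12 .$$

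Next we show by induction that $|Wv_i|_\infty\le L^3H/N$. For $i=0$ this follows from $|Wv_0|\le L$. Let $i\ge1$ and suppose that it holds for all smaller indices. To estimate the first term of $m_i$, expand $P_{i-1}v_i$ in $v_0,\dots,v_{i-1}$. For the second term use (12). This gives

$$N_i|m_i|_\infty\le L^5\sqrt{2K}\cdot\frac{L^3H}{N}+4L^{-7}H\le\frac H2,$$

because $\sqrt K/N\le R^{-3}$. Since $N_i\le L^2/\sqrt\varepsilon$, we conclude from (4) that $N_i|Wv_i|_\infty\le H/2+LN_i\le H$. With $N_i\ge N/L^3$, this closes the induction and also gives $|m_i|_\infty\le L^3H/N$.

The conditions on $Y_i$ in the definition of regularity follow from (I4) and (10). ∎

Let $\mathcal M_k=\{i\ge0:\ k-\ell<i\le k\}$ be the set of stored indices, and let $h=1/(\gamma_{k+1}+\varrho)$. Since $y_i=As_i$, the two-loop recursion [11, Algorithm 7.4] takes the form

$$q=g_{k+1}-\sum_{i\in\mathcal M_k}\theta_iAu_i,\qquad r=h\,q,\qquad -d_{k+1}=r+\sum_{i\in\mathcal M_k}\psi_iu_i. \tag{13}$$

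With sums over $l\in\mathcal M_k$, the coefficients are

$$\theta_i=\frac{\bigl\langle u_i,\ g_{k+1}-\sum_{l>i}\theta_lAu_l\bigr\rangle}{\langle u_i,Au_i\rangle},\qquad \psi_i=\theta_i-\frac{\bigl\langle Au_i,\ r+\sum_{l<i}\psi_lu_l\bigr\rangle}{\langle u_i,Au_i\rangle}. \tag{14}$$

The next lemma shows that $g_{k+1}$ and $q$ are close to $g_1$ in most coordinates.

**Lemma 4.5.** *We have $|\theta_i|\le CL^{10}\sqrt\varepsilon$ for $i\in\mathcal M_k$, and*

$$\max\bigl\{|g_{k+1}-g_1|,\ |q-g_1|\bigr\}\le2Z_k+R^{-2}. \tag{15}$$

*Consequently, $|g_{k+1}|\le2Y_k$, $|q|\le2Y_k$ and $c\le|g_{k+1}|_2\le C$.*

*Proof.* Let $1\le i\le k$. Since $\mathcal J(x_{i+1})\le\mathcal J(x_i)$, we have $\alpha_i\le2|\langle g_i,d_i\rangle|/\langle d_i,Ad_i\rangle$. By (I1) and (I2),

$$\alpha_i\le4L^{15}\varepsilon,\qquad |s_i|_2\le4L^{10}\sqrt\varepsilon,\qquad |\langle u_i,g_i\rangle|\le L^{10}\sqrt\varepsilon .$$

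Recall also that $|\langle u_0,g_1\rangle|\le\sqrt\varepsilon$. For $i\in\mathcal M_k$, the vector $g_{k+1}$ differs from $g_{\max\{i,1\}}$ by at most $\ell$ terms $As_l$ with $l\ge1$. Hence $|\langle u_i,g_{k+1}\rangle|\le CL^{10}\sqrt\varepsilon$. Since $\ell$ is fixed, (14) gives the bound for $\theta_i$.

It follows that both $g_{k+1}-g_1$ and $q-g_1$ have the form

$$a_0Au_0+\sum_{i=1}^ka_iAd_i\qquad\text{with}\qquad|a_0|\le CL^{10}\sqrt\varepsilon,\qquad|a_i|\le L^{16}\varepsilon\ \ (i\ge1).$$

Here $|Au_0|=|(1+\varrho)u_0+\delta b|\le L$. By (6) and Lemma 4.4, $|Ad_i|\le2|d_i|+\delta H$. The modulus of the sum is therefore at most

$$2Z_k+L^{16}K\varepsilon\delta H+CL^{11}\sqrt\varepsilon\le2Z_k+R^{-2},$$

where we used (3) and (4). The remaining claims follow from $|g_1|\le L$ and (10). ∎

We now derive the upper bounds for the new direction, together with (I5).

**Lemma 4.6.** *We have $|d_{k+1}+r|_2\le CL^4$. The statements (I1), (I3), (I4), (I5) and the upper bound in (I2) hold for $k+1$.*

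*Proof.* **The seed matrix.** We claim that

$$\tfrac13\le h\le C\,\bar h_k. \tag{16}$$

The lower bound follows from $\gamma_{k+1}\le2$. By Lemma 4.5 and (5), $h\le C/\varepsilon$. This proves the upper bound in coordinates with $|\zeta_k(j)|<\varepsilon^2$, because $\bar h_k(j)\ge1/\varepsilon$ there.

In the other coordinates, $|\zeta_k+o_k|\ge|\zeta_k|/2$. Moreover, $(1+\delta e)w_k=\zeta_k+o_k-Wv_k$. Using $\tau^z_{k+1}\ge\frac12$, (8) and Lemma 4.4, we obtain there

$$h\le2+\frac{|w_k|}{|\zeta_k+o_k|}\le4+\frac{4\,(L+|m_k|)}{|\zeta_k|}.$$

Together with $h\le C/\varepsilon$, this proves (16).

**Proof of (I1), (I3) and the upper bound in (I2).** By (16) and Lemma 4.5, $|r|\le CY_k\bar h_k$. Lemma 4.2, part 3, gives

$$|r|_2^2\le CL^3/\varepsilon,\qquad \langle|v|,|r|\rangle\le CL^3|v|_2\quad\text{for all }v\in\mathcal V_k. \tag{17}$$

Since $|Wv_k|\le L+|m_k|$ and $1,m_k\in\mathcal V_k$, we also have $\langle|Wv_k|,|r|\rangle\le CL^4$. By Lemma 4.4, any $v\in\operatorname{range}P_k$ can be written as $v'+a_kv_k$ with $v'\in\operatorname{range}P_{k-1}$ and $|a_k|\le\sqrt2|v|_2$. As $Wv'\in\mathcal V_k$, it follows that

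$$\langle|Wv|,|r|\rangle\le CL^4|v|_2\qquad\text{for all }v\in\operatorname{range}P_k. \tag{18}$$

By (6), $|Au_i|\le2|u_i|+|Wv_i|$. Hence (17) and (18) give $|\langle Au_i,r\rangle|\le CL^4$ for $i\le k$. From (14) we conclude that

$$|\psi_i|\le CL^4,\qquad |d_{k+1}+r|_2\le CL^4 .$$

The upper bound in (I2) now follows from the first estimate in (17). Taking $v=1$ and $v=Y_k$ in the second estimate shows that $|d_{k+1}|_1$ and $|\langle g_{k+1},d_{k+1}\rangle|$ are at most $CL^4$. This is (I1). For $v\in\operatorname{range}P_k$ with $|v|_2=1$, (17) and (18) give

$$|\langle v,\Phi d_{k+1}\rangle|+|\langle Wv,\Phi d_{k+1}\rangle|\le CL^4 .$$

Taking the supremum over $v$ proves (I3).

**Proof of (I4).** The preceding estimates also apply with any $i\le k$ in place of $k$. Thus

$$|d_{i+1}|\le CY_i\bar h_i+CL^4\sum_{l\in\mathcal M_i}|u_l| .$$

Here $|u_0|\le C$, and $|u_l|\le L^5\sqrt\varepsilon\,|d_l|$ for $l\ge1$. Each $l$ belongs to at most $\ell$ of the sets $\mathcal M_i$. Multiplying by $L^{16}\varepsilon$ and summing, we obtain for every $k'\le k$

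$$Z_{k'+1}\le CL^{16}\varepsilon\sum_{i=0}^{k'}\bar h_iY_i+CL^{20}\varepsilon+CL^9\sqrt\varepsilon\,Z_{k'} .$$

The last term is at most $Z_{k'+1}/2$. Therefore

$$Y_{k'+1}\le2L+L^{17}\varepsilon\sum_{i=0}^{k'}\bar h_iY_i .$$

The discrete Gronwall inequality and Lemma 4.2, part 4, give

$$Y_{k+1}\le2L\prod_{i=0}^k(1+L^{17}\varepsilon\bar h_i)\le2L\sqrt R\le R .$$

**Proof of (I5).** Let $t\in[2/n,1]$. The indices $j\ge n/2$ with $t/2\le\varphi(j)\le t$ are the integers in an interval of length $n\log2/(2L)$. There are at least $n/(3L)$ of them.

Put $\psi_0=0$ if $0\notin\mathcal M_k$, and choose the sign $\pm$ so that $\pm\psi_0\ge0$. By Lemma 4.2, part 2, at least $n/(15L)$ of these indices satisfy $\pm g_1(j)/u_0(j)\ge\frac12$.

We discard the indices at which $Z_k$ or $\sum_{i\in\mathcal M_k\setminus\{0\}}|\psi_iu_i|$ exceeds $1/R$. By (10), (I1) and (I2), these two vectors have averages at most $R^{-9}$ and $CL^{14}\sqrt\varepsilon\le R^{-4}$. Hence at most $2nR^{-3}$ indices are discarded, and at least $n/(20L)$ remain.

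Let $j$ be a remaining index. By (7) and (15), $|q(j)|\ge c$ and $q(j)$ has the sign of $g_1(j)$. Thus $r(j)$ and $\psi_0u_0(j)$ do not have opposite signs. From (13) and (16) we obtain

$$|d_{k+1}(j)|\ge|r(j)|-1/R\ge c/3-1/R\ge1/L. \qquad ∎$$

It remains to show that the new direction is long.

**Lemma 4.7.** *The two lower bounds in (I2) hold for $k+1$.*

*Proof.* We have $|d_{k+1}+r|_2\le CL^4$, while $\varepsilon^{-1/2}\ge N\ge R^3$. It therefore suffices to prove

$$|r|_2^2\ge c\,L^{-9}/\varepsilon,\qquad |\Phi r|_2^2\ge c\,N^2/L^4. \tag{19}$$

Suppose that $(\mathcal C,\mu)$ satisfies the hypotheses of Lemma 4.3, and let $j$ be one of the indices that it provides. By (8) and $|o_k|_\infty\le\varepsilon\mu/2$, we have $|z_k(j)/s_k(j)|\le\varepsilon$. With (5) this gives $h(j)\ge c/\varepsilon$. If $|q(j)|\ge c$ at all these indices, then

$$\frac1n\sum_{j\in\mathcal C}r(j)^2\ge\frac{c\,\mu}{\varepsilon}\cdot\frac{\#\mathcal C}{n}. \tag{20}$$

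**The case $k=0$.** Let $\mathcal C=\{j\le n/4\}$. We have $m_0=0$, and by (7) we have $c\le|w_0(j)|\le C$ on $\mathcal C$. Thus Lemma 4.3 applies with a constant $\mu$.

Since $f=(1+\varrho)s_0$, we have $g_1=z_0-s_0$. At the indices provided by the lemma, it follows that $|g_1(j)|\ge(1-\varepsilon)|d_0(j)|\ge c$. Hence $|q(j)|\ge c$ by (15). As $\varphi=1$ on $\mathcal C$, (20) gives $|r|_2^2\ge|\Phi r|_2^2\ge c/\varepsilon$, which implies (19).

**The case $k\ge1$.** Let $t_*=2L^7/(\delta N_k)$. By (I2) and (3), $2/n\le\sqrt\varepsilon\le t_*\le1$. For $t\in\{t_*,1\}$, let $\mathcal C$ consist of the indices described in (I5) that also satisfy

$$|d_k(j)|\le L^7,\qquad |m_k(j)|\le1,\qquad Z_k(j)\le1/R .$$

This set is $\mathcal F_k$-measurable. By (I1), regularity and (10), the additional conditions exclude at most $n(L^{-2}+R^{-4}+R^{-8})$ indices. Hence $\#\mathcal C\ge n/(30L)$.

On $\mathcal C$ we have $|q(j)|\ge c$ by (7) and (15). We also have

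$$\mu:=\frac1{L\,\delta N_k\,t}\le|w_k(j)|\le\frac{t_*}{t}\le1,$$

and $\mu\ge\sqrt\varepsilon/L^3\ge\varepsilon$ by (I2). Thus (20) applies, and its right-hand side is at least $c\mu/(L\varepsilon)$.

For $t=t_*$ we have $\mu=1/(2L^8)$, which gives the first estimate in (19). For $t=1$ we have $\varphi\ge\frac12$ on $\mathcal C$ and $\mu\ge\sqrt\varepsilon/(L^3\delta)$. Therefore

$$|\Phi r|_2^2\ge\frac{c}{L^4\,\delta\sqrt\varepsilon}=\frac{c\,N^2}{L^4}. \qquad ∎$$

### 4.5 End of the proof

By Lemmas 4.6 and 4.7, the statements (I1)–(I5) hold for all $1\le k\le K$. Lemma 4.5 gives $c\le|g_k|_2\le C$ for these $k$, which is part 1 of Theorem 3.4.

No step along $d_k$ decreases $\mathcal J$ by more than the exact step does. Hence (I1) and (I2) yield

$$\mathcal J(x_k)-\mathcal J(x_{k+1})\le\frac{(g_k^Td_k)^2}{2\,d_k^TAd_k}\le n\,\frac{\langle g_k,d_k\rangle^2}{|d_k|_2^2}\le n\,L^{20}\varepsilon .$$

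On the other hand, $\mathcal J(x_k)-\mathcal J^*=\frac12g_k^TA^{-1}g_k\ge n|g_k|_2^2/4\ge c\,n$. The quotient of the two quantities is at most $L^{21}\varepsilon$, and it is not affected by the normalization. This proves part 2. ∎

## 5 Conclusions

For ROSE with absolute secant quotients and the bounds $[\omega^l,\tau^z]$, the lower bound of the seed matrix determines the worst-case rate on well-conditioned quadratics of unrestricted dimension. The guaranteed rate is attained up to logarithms with high probability, for every fixed memory size and for Hessians arbitrarily close to the identity. A more accurate line search does not help, since after the first iteration the proof only uses that the objective does not increase. Raising the lower bound from $\omega^l$ to $\tau^s$ removes the effect, by Lemma 3.1.

The results have three limitations. They are asymptotic and need dimensions far beyond those of the experiments in [9], so they do not conflict with the performance reported there. They concern a finite number of iterations and make no statement about the asymptotic rate on a single problem. Finally, they do not cover the signed quotient of [9] or the variant with the large upper safeguard $\omega^u$.

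For fixed $\delta$, we have proved stagnation for $\varepsilon^{-1/4+o(1)}$ iterations, whereas Lemma 3.1 allows it to last for a number of iterations of order $\varepsilon^{-1}$. The correct exponent in this case remains open.
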